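# Exact Asymmetric Conditions for Learning with Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A loss that satisfies the asymmetric condition keeps the clean one-hot label as its optimal prediction under label noise. Wang et al. (ICCV 2025) determined exactly when this happens for $\|a\mathbf e_y-\mathbf u\|_q^q$, the passive loss behind their Joint Asymmetric Loss (JAL). Later results for wider families give only sufficient conditions. We establish a necessary and sufficient condition for all monotone separable losses, active or passive and convex or not, that satisfy a mild tameness assumption. Every loss built from powers, exponentials, logarithms and clipping is tame. For $K$ classes, the condition consists of $O(K^2)$ one-variable inequalities. Their number is independent of $K$ under a regularity assumption at zero, and a single inequality suffices for two broad classes of losses. We also find the exact, $K$-independent noise threshold of every loss with a convex active term and a concave passive term. When the loss is part of the input, we prove that deciding asymmetry is coNP-complete. Finally, we obtain the exact condition for JAL itself when $K\ge3$.

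## 1. Introduction

Training sets for deep classifiers often contain wrong labels, and one of the simplest remedies is to change the loss function. Symmetric losses [6] come with robustness guarantees but tend to underfit. The Active Passive Loss (APL) framework [9] improves fitting by adding an active loss, which acts on the labeled class, to a passive loss, which also acts on the other classes.

Zhou et al. [15, 16] introduced the asymmetric condition, which requires the noisy conditional risk to be minimized only at the one-hot vector of the most likely label. For active losses they proved one sufficient and one necessary condition, and the two need not agree. Wang et al. [11] then settled a passive family, the Asymmetric Mean Square Error (AMSE) and its $q$-th power variants. Each member of that family is either convex or concave. For losses of mixed curvature, the prediction that defeats the clean label may be spread over many classes, and comparing two classes at a time can give the wrong answer.

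In this paper, we treat general separable losses, the setting in which [11] formulates the problem. Our contributions are as follows:

- We prove a necessary and sufficient asymmetric condition for every tame separable loss (Theorem 4.1). It reduces to a single inequality for two broad classes (Theorem 4.2). The main theorem of [11] is a special case.
- For any convex active term and concave passive term, we determine exactly how much noise is tolerated (Theorem 4.3). Unlike the threshold of AMSE, this one does not depend on the number of classes.
- We show that, unless P = NP, no general criterion can be checked in time polynomial in the description of the loss and the weights (Theorem 4.4).
- We derive exact conditions for JAL (Theorem 4.5), for mixed-power losses, and for the target-separated losses of [8] with a strictly convex base function (Section 5).

## 2. Related Work

The closest work is Theorem 4.1 of Wang et al. [11], which we restate in Section 4.2. Zhou et al. [15] had earlier found exact conditions for three families of active losses. Two more recent papers give sufficient conditions for general families. Wang et al. [12] show that an active loss is asymmetric if the ratio of its largest to its smallest absolute slope is at most the ratio of the two largest weights. Hu and Ma [8] give derivative conditions for target-separated losses, which are separable, and for pairwise losses, which we do not treat.

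Our proofs use some classical ideas. In resource allocation with S-shaped returns, an exchange argument leaves at most one variable in a region of unfavorable curvature [1, 4, 7]. Andersson and Ygge [2] measure the difficulty of such problems by the number of convex and concave pieces. The fact that risk minimizers are ordered like the class weights is familiar from Zhang [14]. Restricting a prediction to two classes is used as a necessary test in [11, 15]. We identify when this test is also sufficient, and what replaces it otherwise.

## 3. Preliminary

**Problem Definition.** Let $K\ge2$, let $\mathcal P$ be the probability simplex in $\mathbb R^K$, and let $\mathbf e_1,\dots,\mathbf e_K$ be its vertices. A classifier $f$ maps an instance $\mathbf x$ to a prediction $\mathbf u=f(\mathbf x)\in\mathcal P$. It incurs the loss $L(\mathbf u,y)$ on a label $y\in[K]$.

**Label Noise Model.** Each instance has a clean label $y$, and the observed label equals $k$ with probability $\eta_{\mathbf x,k}$. These probabilities may depend on $\mathbf x$. We assume that $\eta_{\mathbf x,y}>\eta_{\mathbf x,k}$ for all $k\ne y$. The noise is symmetric when all wrong labels are equally likely.

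**Risk Minimization and Noise-Tolerant Learning.** The noisy risk is $\mathbb E\sum_k\eta_{\mathbf x,k}L(f(\mathbf x),k)$. Suppose that the sum is minimized only at $\mathbf e_y$ for every $\mathbf x$, and that the hypothesis class contains $\mathbf x\mapsto\mathbf e_y$. Then every minimizer of the noisy risk equals $\mathbf e_y$ almost surely, so the loss is noise-tolerant [15]. We therefore study the sum for a fixed instance.

## 4. Methodology

We first fix the class of losses and recall the asymmetric condition. We then prove the exact conditions, establish their computational limits, and apply them to JAL.

### 4.1 Active and Passive Losses

The losses in [11] are sums over coordinates. With $\phi$ denoting the term of the labeled class and $\psi$ the term of every other class, they read

$$L(\mathbf u,y)=\phi(u_y)+\sum_{k\ne y}\psi(u_k).\tag{1}$$

We call $\phi$ the *active term* and $\psi$ the *passive term*. Active losses have $\psi=0$.

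**Definition 4.1 (Separable Loss).** We call a loss of the form (1) *separable* if $\phi$ and $\psi$ are continuous on $[0,1]$, the function $g=\psi-\phi$ is strictly increasing, and $\mathbf e_y$ is the unique minimizer of $L(\cdot,y)$.

The last two requirements hold whenever $\phi$ is strictly decreasing and $\psi$ is nondecreasing. Additive constants do not affect minimizers, so we normalize $\phi(0)=\psi(0)=0$. Losses with $\phi(0)=\infty$, such as cross entropy, need no analysis: any noise makes their risk infinite at the clean label.

### 4.2 Asymmetric Loss Functions

Number the classes so that their weights satisfy $w_1>w_2\ge\dots\ge w_K\ge0$, and put $W=\sum_kw_k$. The weighted risk is

$$R_w(\mathbf u)=\sum_kw_kL(\mathbf u,k)=\sum_kF_k(u_k),\qquad F_k=w_k\phi+(W-w_k)\psi=W\psi-w_kg.\tag{2}$$

Thus $F_k(0)=0$, $F_1\le F_2\le\dots\le F_K$, and $R_w(\mathbf e_1)=F_1(1)$.

**Definition 4.2 (Asymmetric Condition, after [15]).** The loss $L$ is *asymmetric on $w$* if $\mathbf e_1$ is the unique minimizer of $R_w$ on $\mathcal P$. It is *asymmetric at level $c>1$* if this holds for all $w$ with $w_1\ge cw_2$. It is *completely asymmetric* if it is asymmetric at every level $c>1$.

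Wang et al. [11, Theorem 4.1] consider $L=\frac1K\|a\mathbf e_y-\mathbf u\|_q^q$ with $a\ge1$. They show that it is always asymmetric for $0<q\le1$, and that for $q>1$ it is asymmetric on $w$ exactly when

$$w_1(a-1)^{q-1}\ \ge\ w_2a^{q-1}+\sum_{k\ge2}w_k.\tag{3}$$

### 4.3 Exact Asymmetric Conditions

We begin by showing that every failure of asymmetry has a witness of a special form. Call an index $k$ *free* at $\mathbf u$ if $0<u_k<1$ and $F_k$ is concave on a neighborhood of $u_k$.

**Lemma 4.1.** *If $\mathbf e_1$ is not the unique minimizer of $\sum_kF_k(u_k)$, then some minimizer satisfies $1>u_1\ge\dots\ge u_K$ and has at most one free index. This holds for $F_k=W\psi-w_kg$ even if $W\ne\sum_kw_k$.*

*Proof.* The set of minimizers is compact and contains a point other than $\mathbf e_1$. Let $\mathcal M$ consist of the minimizers with the smallest first coordinate, which is less than $1$. Choose $\mathbf u\in\mathcal M$ of largest Euclidean norm.

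Swapping $u_k$ and $u_l$ changes the objective by $(w_k-w_l)(g(u_k)-g(u_l))$. Hence $w_k>w_l$ forces $u_k\ge u_l$. Permuting coordinates of equal weight preserves the objective, $u_1$ and the norm. We may therefore assume that $\mathbf u$ is sorted.

Suppose that $k\ne l$ are both free, and let $\mathbf u^\pm=\mathbf u\pm\varepsilon(\mathbf e_k-\mathbf e_l)$ with $\varepsilon>0$ small. By concavity, the average objective of $\mathbf u^\pm$ is at most that of $\mathbf u$, so both are minimizers. Their first coordinates average to the smallest possible value, so both lie in $\mathcal M$. One of them has larger norm than $\mathbf u$, a contradiction. ∎

**The General Condition.** We require only that the curvature of the loss does not oscillate infinitely often.

**Definition 4.3 (Tame Loss).** A separable loss is *tame* if there are knots $0=t_0<\dots<t_d=1$ with the following property. For every $\theta\in[0,1]$, each cell $[t_{i-1},t_i]$ is the union of two closed intervals, possibly single points, such that $\theta\phi+(1-\theta)\psi$ is convex on one and concave on the other. A tame loss is *regular* if, for some $\theta_0\in(0,1]$, the functions with $\theta\le\theta_0$ are all convex or all concave on the first cell.

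A simple sufficient test is that, on each open cell, each of $\phi''$ and $\psi''$ has a fixed sign (possibly zero), and their ratio is monotone when both are nonzero. Then $\theta\phi''+(1-\theta)\psi''$ changes sign at most once per cell.

This test covers all $\phi,\psi$ given by finite formulas in arithmetic operations, real powers, $\exp$, $\log$, $\max$ and $\min$. Such functions and their derivatives are definable in the real exponential field, which is o-minimal [13]. Every definable function of one variable is, outside a finite set, $C^2$, monotone and of fixed sign on each remaining interval [3]. Applying this to $\phi,\psi,\phi'',\psi''$ and $\phi''/\psi''$ gives the knots.

After adding a knot, a tame loss is regular in each of these cases:

- $\psi=0$;
- $\phi$ and $\psi$ are both convex or both concave near $0$;
- on some interval $(0,\varepsilon)$, both are $C^2$, $\psi''\ne0$, and $\phi''/\psi''$ is bounded.

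To state the condition, take an index $j$ and, for each $k\ne j$, a closed interval $J_k\subseteq[0,1]$ on which $F_k$ is convex. Define

$$V(s)=\sup_{\mu\in\mathbb R}\Big\{\mu s+\sum_{k\ne j}\min_{t\in J_k}\big[F_k(t)-\mu t\big]\Big\}.\tag{4}$$

Every optimization in (4) is a scalar convex problem. With $\min\emptyset=+\infty$, we have

$$V(s)=\min\Big\{\sum_{k\ne j}F_k(v_k):\ v_k\in J_k,\ \sum_{k\ne j}v_k=s\Big\}.\tag{5}$$

Indeed, the right side of (5) is proper, convex and lower semicontinuous in $s$. It therefore equals its biconjugate [10, Theorem 12.2], which is (4).

For a tame loss, fix an integer $b\ge1/t_1$, and let $C_{k,i}$ be the convex piece of $F_k$ in cell $i$. If the loss is regular, also take $b\ge1/\theta_0$. For $k>b$ we then have $w_k/W\le1/k<\theta_0$, and we choose $C_{k,1}=[0,t_1]$ in the convex alternative and $C_{k,1}=\{0\}$ in the concave one. The numbers $b$ and $d$ depend only on $\phi$ and $\psi$.

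A *pattern* $\pi$ consists of indices $j,r\in[K]$ and intervals $J_k$ for $k\ne j$, chosen as follows:

- For $k\le b$, $J_k$ is one of $\{t_0\},\dots,\{t_d\},C_{k,1},\dots,C_{k,d}$.
- For $k>b$, $J_k=C_{k,1}$ if $k\le r$, and $J_k=\{0\}$ if $k>r$.

Write $V_\pi$ for the corresponding function (4).

**Theorem 4.1.** *A tame separable loss is asymmetric on $w$ if and only if every pattern $\pi$ satisfies*

$$F_j(1-s)+V_\pi(s)>F_1(1)\qquad\text{for all }0<s<1.\tag{6}$$

*There are at most $(2d+1)^bK^2$ patterns. If the loss is regular, only the patterns with $r=K$ and $j\le b+1$ are needed. There are at most $(b+1)(2d+1)^b$ of these, independently of $K$ and $w$.*

*Proof.* Suppose that (6) fails for some $\pi$ and $s$. By (5), there is $\mathbf u\in\mathcal P$ with $u_j=1-s$ and $R_w(\mathbf u)\le R_w(\mathbf e_1)$. Since $0<u_j<1$, we have $\mathbf u\ne\mathbf e_1$. Hence $L$ is not asymmetric.

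Conversely, suppose that $L$ is not asymmetric, and take $\mathbf u$ from Lemma 4.1. Call $k$ *exceptional* if $u_k$ is neither a knot nor a point of any $C_{k,i}$. In that case a neighborhood of $u_k$ lies in a concave piece of $F_k$, so $k$ is free. Thus at most one index is exceptional.

Let $j$ be the exceptional index, or $j=1$ if there is none. In both cases $0<u_j<1$. Let $r$ be the number of positive coordinates of $\mathbf u$.

For $k\le b$ with $k\ne j$, one of the permitted intervals contains $u_k$. For $k>b$ with $k\ne j$, sortedness gives $u_k\le1/k<t_1$. Hence $u_k\in C_{k,1}$ if $k\le r$, and $u_k=0$ otherwise. So some pattern has $u_k\in J_k$ for all $k\ne j$. With $s=1-u_j$, equation (5) gives

$$F_j(1-s)+V_\pi(s)\le R_w(\mathbf u)\le F_1(1),$$

and (6) fails.

Now let the loss be regular. In the convex alternative, every $k>b$ has $u_k\in C_{k,1}$, so $j\le b$ and we may take $r=K$. In the concave alternative, $C_{k,1}=\{0\}$ for $k>b$, so $r$ is irrelevant. Every $k>b$ with $u_k>0$ is then exceptional, and sortedness forces $j\le b+1$. Both counts follow from the definition of a pattern. ∎

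**A Single Inequality.** Two broad classes admit a much shorter condition. The next theorem needs neither tameness nor differentiability.

**Theorem 4.2.** *Let $L$ be separable.*

*(a) Suppose that, for some $\tau\in[0,1]$, $F_2$ is concave on $[0,\tau]$ and $F_1$ is convex on $[\tau,1]$. Then $L$ is asymmetric on $w$ if and only if*

$$E(t):=F_1(1-t)+F_2(t)-F_1(1)>0\qquad\text{for all }0<t\le1.\tag{7}$$

*(b) Suppose that, for each $k\ge2$, there is $\tau_k\in[0,1]$ such that $F_k$ is convex on $[0,\tau_k]$ and both $F_1$ and $F_k$ are concave on $[\tau_k,1]$. Then $L$ is asymmetric on $w$ if and only if (6) holds for the single choice $j=1$, $J_k=[0,\tau_k]$. For $w_2=\dots=w_K$, this is equivalent to*

$$F_1(1-s)+(K-1)F_2\Big(\frac{s}{K-1}\Big)>F_1(1)\qquad\text{for all }0<s<1.\tag{8}$$

*Proof.* (a) Necessity holds because $E(t)=R_w((1-t)\mathbf e_1+t\mathbf e_2)-R_w(\mathbf e_1)$.

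For sufficiency, assume (7) and put $\tilde R(\mathbf u)=F_1(u_1)+\sum_{k\ge2}F_2(u_k)$. Then $\tilde R\le R_w$, with equality at $\mathbf e_1$. It suffices to show that $\mathbf e_1$ is the unique minimizer of $\tilde R$. Otherwise, apply Lemma 4.1 with the weights $(w_1,w_2,\dots,w_2)$ and the same $W$ to obtain a minimizer $\mathbf u$.

If $u_1\ge\tau$, then $B(s)=F_1(1-s)-F_1(1)$ is convex on $[0,1-u_1]$ and vanishes at $0$. Hence $B(u_k)\le\frac{u_k}{1-u_1}B(1-u_1)$ for $k\ge2$. Summing gives

$$\tilde R(\mathbf u)-\tilde R(\mathbf e_1)=B(1-u_1)+\sum_{k\ge2}F_2(u_k)\ge\sum_{k\ge2}E(u_k)>0.$$

If $u_1<\tau$, every $k\ge2$ with $u_k>0$ is free. Hence $u_k=0$ for $k\ge3$, and $\tilde R(\mathbf u)-\tilde R(\mathbf e_1)=E(u_2)>0$. Both cases contradict minimality.

(b) Each finite left side in (6) or (8) is the risk of a point other than $\mathbf e_1$, which proves necessity.

If $L$ is not asymmetric, take $\mathbf u$ from Lemma 4.1. If $u_k>\tau_k$ for some $k\ge2$, then $\tau_k<u_k\le u_1<1$, so both $1$ and $k$ are free. This is impossible. Hence $u_k\in J_k$ for all $k\ge2$, and (6) fails at $s=1-u_1$. When $w_2=\dots=w_K$, we may take all $\tau_k$ equal, and Jensen's inequality shows that (8) fails at the same $s$. ∎

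The extreme cases $\tau=0$ and $\tau=1$ of part (a) already contain the theorem of [11].

**Corollary 4.1.** *Let $L$ be separable. If $\phi$ and $\psi$ are concave, then $L$ is completely asymmetric. If they are convex and $C^1$ on $[0,1]$, with $\phi$ strictly convex, then $L$ is asymmetric on $w$ if and only if*

$$w_1[\psi'(0)-\phi'(1)]\ \ge\ w_2[\psi'(0)-\phi'(0)]+[\psi'(1)-\psi'(0)]\sum_{k\ge2}w_k.\tag{9}$$

*Proof.* In the first case $E$ is concave, $E(0)=0$ and $E(1)=(w_1-w_2)g(1)>0$, so (7) holds. In the second case $E$ is strictly convex with $E(0)=0$. Hence (7) is equivalent to $E'(0)=F_2'(0)-F_1'(1)\ge0$, which is (9). ∎

For $\phi(t)=(a-t)^q-a^q$ and $\psi(t)=t^q$, the first case covers $q\le1$, and (9) becomes (3) for $q>1$.

**Exact Noise Levels.** In practice the weights are unknown, and one has at most a lower bound on $w_1/w_2$. Define

$$A(t)=\phi(1-t)-\phi(1)+\psi(t).$$

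This is the increase in the clean loss when mass $t$ moves to one wrong class. Thus $A(0)=0$ and $A(t)>0$ for $t>0$.

**Theorem 4.3.** *Let $L$ be separable and $c>1$.*

*(a) Let $\phi$ be convex and $\psi$ concave. For every $K\ge2$, $L$ is asymmetric at level $c$ if and only if*

$$cA(t)+A(1-t)>A(1)\qquad\text{for all }0<t\le1.\tag{10}$$

*It is completely asymmetric if and only if $A(t)+A(1-t)\ge A(1)$ on $[0,1]$.*

*(b) Let $\psi$ be convex. Then $L$ is asymmetric at level $c$ if and only if it is asymmetric on $(c,1,\dots,1)$.*

*Proof.* Put $\Delta=L(\mathbf u,1)-L(\mathbf e_1,1)$ and $\Gamma_k=L(\mathbf e_1,k)-L(\mathbf u,k)$. Then

$$R_w(\mathbf u)-R_w(\mathbf e_1)=w_1\Delta-\sum_{k\ge2}w_k\Gamma_k.\tag{11}$$

(a) Taking $w=(c,1,0,\dots,0)$ and $\mathbf u=(1-t,t,0,\dots,0)$ shows that (10) is necessary.

For sufficiency, note that $s\mapsto\phi(1-s)-\phi(1)$ is convex and vanishes at $0$, so it is superadditive. This gives $\Delta\ge\sum_{k\ge2}A(u_k)$. Likewise $\psi$ is subadditive, so

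$$\Gamma_k=\psi(1)-\phi(u_k)-\sum_{i\ne k}\psi(u_i)\le\psi(1)-\phi(u_k)-\psi(1-u_k)=A(1)-A(1-u_k).$$

Therefore (11) is at least

$$\sum_{k\ge2}\Big(w_1A(u_k)-w_k\big[A(1)-A(1-u_k)\big]\Big).$$

Terms with $u_k=0$ vanish. A term with $u_k>0$ is positive if $w_k=0$. If $w_k>0$, then by (10) it exceeds $(w_1-cw_k)A(u_k)\ge0$. Hence (11) is positive for $\mathbf u\ne\mathbf e_1$.

Since $A>0$ on $(0,1]$, condition (10) holds for all $c>1$ exactly when $A(t)+A(1-t)\ge A(1)$.

(b) Convexity gives $\sum_i\psi(u_i)\le\psi(1)$, so $\Gamma_k=\psi(1)-\sum_i\psi(u_i)+g(u_k)\ge0$. Scale $w$ so that $w_1=c$. Then $w_k\le1$ for $k\ge2$, and (11) is smallest when all these weights equal $1$. ∎

For AMSE, part (b) and (3) give the requirement $c(a-1)\ge a+K-1$, which becomes stricter as $K$ grows. Condition (10) does not involve $K$.

### 4.4 Limits of Exact Conditions

The number of inequalities in Theorem 4.1 depends on the loss. We now show that the problem is intractable when the loss varies. The input lists $K$ rational weights and the rational breakpoints and values of piecewise linear functions $\phi$ and $\psi$. Here $\phi$ is strictly decreasing and $\psi$ is nondecreasing.

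**Theorem 4.4.** *Deciding whether $L$ is asymmetric on $w$ is coNP-complete. This holds for the symmetric-noise weights $w=(2,1,\dots,1)$ within each of the following classes:*

1. *$\phi$ is convex and $\psi$ is concave;*
2. *$\phi$ is concave and $\psi$ is convex;*
3. *$\psi=0$.*

*Proof.* A failure of asymmetry is certified by naming a linear piece for each coordinate. A linear program then checks that some $\mathbf u\in\mathcal P$ in those pieces has $R_w(\mathbf u)\le R_w(\mathbf e_1)$ and $u_1<1$. So the problem is in coNP.

*Encoding.* We reduce from Exact Cover by 3-Sets, which is NP-complete [5]. It asks whether $n$ of $N$ given distinct triples $S\subseteq[3n]$ partition $[3n]$. Using the standard digit encoding, put $K=n+1$ and

$$z_S=\frac{\sum_{i\in S}K^i}{4\sum_{i=1}^{3n}K^i},\qquad Z=\{0\}\cup\{z_S\}_S\subseteq[0,\tfrac14].$$

Adding at most $n$ numerators produces no carries in base $K$. Hence an exact cover exists if and only if $\frac14$ is a sum of $n$ elements of $Z$, with repetition allowed.

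*Construction of $F_1$ and $F_2$.* Write $\operatorname{dist}(t,Z)=t+P(t)-Q(t)$. Here $P(t)=\sum_S2(t-z_S)_+$, and $Q$ is the analogous sum over the $N$ midpoints of consecutive elements of $Z$.

Let $(\rho,\sigma)$ be $(2,n/K)$, $(n/K,2)$ and $(2,2)$ in classes 1, 2 and 3, respectively. All these numbers lie in $[\frac12,2]$. With $M=4N+8$, define the convex functions

$$U=P+\tfrac M\rho\big(t-\tfrac34\big)_+,\qquad Y=Q+\tfrac2\sigma\big(t-\tfrac78\big)_+,$$

and set

$$F_1=\mu t+\rho U-\sigma Y,\qquad F_2=t+U-Y.$$

Choose $\mu$ so that $F_1$ has slope $-1$ on $(\frac78,1)$. Away from breakpoints, the slopes are then as follows.

| | $(0,\frac34)$ | $(\frac34,\frac78)$ | $(\frac78,1)$ |
|---|---|---|---|
| $F_1'$ | $\le1-M+4N=-7$ | $1$ | $-1$ |
| $F_2'$ | $\pm1$ | $\ge5$ | $\ge1$ |

Thus $F_1$ is minimized exactly at $\frac34$ and $1$. The function $F_2$ equals $\operatorname{dist}(\cdot,Z)$ on $[0,\frac34]$ and then increases, so it is nonnegative with zero set $Z$.

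*Recovering the loss.* For $w=(2,1,\dots,1)$, equation (2) reads $F_1=2\phi+n\psi$ and $F_2=\dots=F_K=\phi+K\psi$. We therefore take

$$\phi=\frac{KF_1-nF_2}{K+1},\qquad\psi=\frac{2F_2-F_1}{K+1}.$$

Up to linear terms, $(\phi,\psi)$ equals $(U,-Y/K)$, $(-Y,U/K)$ and $(U-Y,0)$ in the three classes. The table gives $\psi'-\phi'=F_2'-F_1'>0$ away from breakpoints.

The largest slope of $\phi$ and the smallest slope of $\psi$ occur on a common interval. It lies near $1$ in class 1 and near $0$ in class 2, while in class 3 the slope of $\psi$ is constant. Hence $\max\phi'<\min\psi'$. Subtracting $(\min\psi')\,t$ from both functions makes $\phi$ strictly decreasing and $\psi$ nondecreasing, with $\psi=0$ in class 3. This changes $L$ only by a constant on $\mathcal P$. The whole construction takes polynomial time.

*Correctness.* We have

$$R_w(\mathbf u)-R_w(\mathbf e_1)=[F_1(u_1)-F_1(1)]+\sum_{k=2}^{n+1}F_2(u_k)\ge0.$$

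Equality holds at $\mathbf u\ne\mathbf e_1$ exactly when $u_1=\frac34$ and $u_2,\dots,u_K\in Z$. So $L$ is asymmetric if and only if no exact cover exists. ∎

By Theorem 4.3(b), deciding asymmetry at level $2$ is also coNP-complete in classes 2 and 3, with $K$ given in unary. Table 1 collects the results for all four combinations of curvature.

**Table 1.** Asymmetry of separable losses by curvature.

| $\phi$ | $\psi$ | On given weights | At level $c$ |
|---|---|---|---|
| concave | concave | always | always |
| convex | convex | condition (7) | (7) on $(c,1,\dots,1)$ |
| convex | concave | coNP-complete | condition (10) |
| concave | convex | coNP-complete | coNP-complete |

### 4.5 Joint Asymmetric Loss

JAL [11] has the form $\alpha L_\nu+\beta L$ with $\alpha,\beta>0$, where $L$ is AMSE and

$$L_\nu(\mathbf u,y)=\frac{\nu(u_y)}{\sum_k\nu(u_k)}.$$

JAL-CE uses $\nu(t)=-\log t$, and JAL-FL uses $\nu(t)=-(1-t)^\gamma\log t$ with $\gamma\ge0$. We allow any separable $L$ and any nonincreasing $\nu:(0,1)\to(0,\infty)$ with $\nu(0+)=\infty$.

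Since $L_\nu$ is defined only in the interior of $\mathcal P$, we call the joint loss asymmetric on $w$ if every minimizing sequence of its weighted risk converges to $\mathbf e_1$. For losses continuous on $\mathcal P$, this agrees with Definition 4.2. Wang et al. deduce that JAL inherits asymmetry from AMSE by closure under sums. We give a direct argument that accounts for the boundary, and we add the converse.

**Theorem 4.5.** *If $L$ is asymmetric on $w$, then so is $\alpha L_\nu+\beta L$. The converse holds if $K\ge3$ and the hypothesis of Theorem 4.2(a) is satisfied. In particular, for $K\ge3$ and all $\alpha,\beta>0$, JAL-CE and JAL-FL are asymmetric on $w$ if and only if $a(w_1-w_2)\ge W$.*

*Proof.* The function $T(\mathbf u)=\sum_kw_kL_\nu(\mathbf u,k)$ is a weighted average of the $w_k$, so $T\ge w_K$.

Let $\mathbf v\in\mathcal P$ have $v_K=0$. If its other coordinates are positive, then $T((1-\varepsilon)\mathbf v+\varepsilon\mathbf e_K)\to w_K$ as $\varepsilon\to0$. Such points are dense in the face $v_K=0$. Hence every $\mathbf v$ in this face is the limit of an interior sequence whose joint risk tends to $\alpha w_K+\beta R_w(\mathbf v)$.

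Taking $\mathbf v=\mathbf e_1$, the infimum $I$ of the joint risk is at most $I_0=\alpha w_K+\beta R_w(\mathbf e_1)$. Every minimizing sequence therefore has $\limsup R_w\le R_w(\mathbf e_1)$. If $L$ is asymmetric, compactness and continuity force the sequence to converge to $\mathbf e_1$.

Conversely, suppose that the joint loss is asymmetric. A minimizing sequence then converges to $\mathbf e_1$, so $I=I_0$. If $E(t)\le0$ for some $t\in(0,1]$, take $\mathbf v=(1-t)\mathbf e_1+t\mathbf e_2$. Since $K\ge3$, we have $v_K=0$, and the construction above gives a minimizing sequence converging to $\mathbf v\ne\mathbf e_1$. This is a contradiction, so (7) holds and $L$ is asymmetric.

For AMSE, Theorem 4.2(a) applies with $\tau=0$, and (3) with $q=2$ is $a(w_1-w_2)\ge W$. ∎

## 5. Evaluation on Concrete Losses

We now evaluate the conditions analytically on three families that the theorem of [11] does not cover. We make no empirical claims about training accuracy.

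### 5.1 Mixed-Power Losses

Give the two terms of AMSE separate exponents and a relative weight:

$$L_{p,q}(\mathbf u,y)=(a-u_y)^p+\lambda\sum_{k\ne y}u_k^q,\qquad a\ge1,\quad p,q>0,\quad\lambda\ge0.$$

The case $p=q$, $\lambda=1$ is the family of [11], and $\lambda=0$ gives the Asymmetric Unhinged Loss of [15]. All these losses are tame, so Theorem 4.1 applies throughout.

Theorem 4.2(a) gives a single inequality when $p,q\ge1$ or $p,q\le1$. For the mixed cases with $p,q\le2$, write

$$t^{2-q}F_k''(t)=w_k\,p(p-1)\,t^{2-q}(a-t)^{p-2}+(W-w_k)\lambda q(q-1).$$

If $q<1<p\le2$, the right side is nondecreasing in $t$ and in $w_k$ for fixed $W$, so Theorem 4.2(a) applies. If $p<1<q\le2$, it is nonincreasing in both, so Theorem 4.2(b) applies.

**Corollary 5.1.** *Let $0<q<1<p\le3$. For every $K\ge2$, the loss $L_{p,q}$ is completely asymmetric if and only if*

$$\lambda\ \ge\ \frac{a^p+(a-1)^p-2(a-\frac12)^p}{2^{1-q}-1}.\tag{12}$$

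*Proof.* By Theorem 4.3(a), we must decide when

$$D(t)=(a-t)^p+(a-1+t)^p-a^p-(a-1)^p+\lambda[t^q+(1-t)^q-1]$$

is nonnegative on $[0,1]$. Condition (12) says that $D(\frac12)\ge0$, so it is necessary.

For sufficiency, symmetry lets us work on $[\frac12,1]$. Put $z=2t-1$, $\kappa=1/(2a-1)\le1$, and $m_s(z)=(1+z)^{-s}+(1-z)^{-s}$. For $0\le z<1$,

$$D''(t)=c_1m_{2-p}(\kappa z)-c_2m_{2-q}(z)$$

with constants $c_1>0$ and $c_2\ge0$. For $s\ge0$, the logarithmic derivative

$$(\log m_s)'(z)=\frac{s\,[z+\tanh(s\operatorname{artanh}z)]}{1-z^2}$$

is nonnegative and nondecreasing in both $s$ and $z$. For $-1\le s\le0$, the function $m_s$ is even and concave, hence nonincreasing on $[0,1)$.

Since $-1\le2-p<1<2-q$, the ratio $m_{2-p}(\kappa z)/m_{2-q}(z)$ is nonincreasing. Thus $D$ is first convex and then concave on $[\frac12,1]$, where either part may be trivial. On the convex part, $D'(\frac12)=0$ gives $D\ge D(\frac12)\ge0$. On the concave part, $D$ is nonnegative at both ends because $D(1)=0$, so it is nonnegative throughout. ∎

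For example, keep the quadratic active term of AMSE and set $\lambda=1$. A passive exponent $q\in(0,1)$ then gives a completely asymmetric loss exactly when

$$q\le2-\log_23\approx0.415,$$

whatever the values of $a$ and $K$. By (3), AMSE itself is not completely asymmetric for any $a$.

### 5.2 Target-Separated Losses

Hu and Ma [8] study $\psi=-\lambda\phi$ with $\lambda\ge0$. Here $F_k=\gamma_k\phi$, where $\gamma_k=w_k-\lambda(W-w_k)$ and $\gamma_1>\gamma_2$.

**Corollary 5.2.** *Let $\phi$ be strictly decreasing, strictly convex and $C^1$ on $[0,1]$. The target-separated loss is asymmetric on $w$ if and only if $\gamma_2\le0$ or $\gamma_1|\phi'(1)|\ge\gamma_2|\phi'(0)|$.*

*Proof.* If $\gamma_2>0$, apply Theorem 4.2(a) with $\tau=0$. The function $E$ is strictly convex, with $E(0)=0$ and $E'(0)=\gamma_1|\phi'(1)|-\gamma_2|\phi'(0)|$. So (7) holds exactly when this derivative is nonnegative.

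If $\gamma_2\le0$, apply Theorem 4.2(a) with $\tau=1$ and write

$$E(t)=(\gamma_1-\gamma_2)[\phi(1-t)-\phi(1)]+\gamma_2[\phi(t)+\phi(1-t)-\phi(1)].$$

The first term is positive for $t>0$, and the second is nonnegative by convexity. ∎

For these base functions, the slope bound that [8, Corollary 4.1] imposes when $\gamma_2>0$ is therefore necessary. The bound imposed there when $\gamma_1<0$ can be dropped.

### 5.3 Active Losses with an Inflection

The order of the concave and convex parts in Theorem 4.2(a) matters. Take $\psi=0$ and $\phi(t)=-2t+3t^2-2t^3$, which is convex on $[0,\frac12]$ and concave on $[\frac12,1]$. Let $w=(c,1,\dots,1)$ with $c>1$.

Since $\phi(t)+\phi(1-t)=\phi(1)$, the two-class test (7) and the necessary condition of [15] hold for every $c>1$. Since $|\phi'|$ ranges from $\frac12$ at $t=\frac12$ to $2$ at $t=0$, the sufficient conditions of [8, 12, 15] require $c\ge4$.

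Theorem 4.2(b) gives the exact answer. With $n=K-1$, condition (8) becomes

$$2(c-1)-3(c-n^{-1})s+2(c-n^{-2})s^2>0\qquad(0<s<1).$$

The vertex of this parabola lies in $(0,\frac34]$. Hence the loss is asymmetric if and only if

$$16(c-1)(c-n^{-2})>9(c-n^{-1})^2.$$

The threshold on $c$ is $1$ for $K=2$ and $(11+6\sqrt2)/14\approx1.39$ for $K=3$, and it tends to $16/7$ as $K\to\infty$. For $K\ge3$, neither of the earlier bounds is exact.

## 6. Conclusion

We extended the exact asymmetric condition of Wang et al. from one family of power losses to all tame separable losses. For a convex active term and a concave passive term, the tolerated noise level is given by one inequality that does not involve the number of classes. For general piecewise linear losses the question is coNP-complete, so no uniformly efficient criterion exists unless P = NP. These results concern global minimizers of the population risk. How the newly certified losses behave under gradient training remains to be studied.

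## References

[1] S. Ağralı and J. Geunes. Solving knapsack problems with S-curve return functions. *European Journal of Operational Research*, 193, 2009.

[2] A. Andersson and F. Ygge. Efficient resource allocation with non-concave objective functions. *Computational Optimization and Applications*, 20:281–298, 2001.

[3] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998. Chapters 3 and 7.

[4] J. Fravel, R. Hildebrand, and L. Travis. Continuous equality knapsack with probit-style objectives. Optimization Online, 2022.

[5] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[6] A. Ghosh, H. Kumar, and P. S. Sastry. Robust loss functions under label noise for deep neural networks. In *AAAI*, 2017.

[7] W. Ginsberg. The multiplant firm with increasing returns to scale. *Journal of Economic Theory*, 9, 1974.

[8] P. Hu and J. Ma. Robust losses from univariate base functions for noisy-label learning. arXiv:2607.16768, 2026.

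[9] X. Ma, H. Huang, Y. Wang, S. Romano, S. Erfani, and J. Bailey. Normalized loss functions for deep learning with noisy labels. In *ICML*, 2020.

[10] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[11] J. Wang, X. Liu, X. Zhou, G. Hu, D. Zhai, J. Jiang, and X. Ji. Joint asymmetric loss for learning with noisy labels. In *ICCV*, 2025. arXiv:2507.17692.

[12] J. Wang, X. Zhou, X. Liu, G. Hu, D. Zhai, J. Jiang, and H. Li. Variation-bounded loss for noise-tolerant learning. In *AAAI*, 2026. arXiv:2511.12143.

[13] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9, 1996.

[14] T. Zhang. Statistical analysis of some multi-category large margin classification methods. *Journal of Machine Learning Research*, 5, 2004.

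[15] X. Zhou, X. Liu, J. Jiang, X. Gao, and X. Ji. Asymmetric loss functions for learning with noisy labels. In *ICML*, 2021. arXiv:2106.03110.

[16] X. Zhou, X. Liu, D. Zhai, J. Jiang, and X. Ji. Asymmetric loss functions for noise-tolerant learning: Theory and applications. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2023.
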